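# A Sub-Gaussian Inequality with the Optimal Constant for Right Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an estimator of an expectation from right-censored data whose deviation bound has the Gaussian constant and no remainder term. The bound is uniform over the failure and censoring distributions and requires only a weighted second moment. The function may be unbounded, the censoring distribution is unknown, and the probability of remaining at risk may be arbitrarily small. The variance in the bound never exceeds that of inverse probability of censoring weighting (IPCW) with the true weights. It equals the efficient variance when follow-up is sufficient. We prove matching lower bounds and give applications to vector means and to empirical risk minimization. The main tool is a sharp Hellinger inequality for two censored experiments with different censoring distributions.

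## 1. Introduction

Bernstein's inequality bounds the error of a sample mean by two terms. The first is predicted by the central limit theorem, and the second depends on the range of the observations. For complete data, the second term can be removed by changing the estimator. Catoni (2012) did so when the variance is known, and Lee and Valiant (2022) attained the optimal constant assuming only that the variance is finite. See also Devroye et al. (2016) and van Parys and Zwart (2026). Such estimators allow empirical risk minimization (ERM) with unbounded losses.

For right-censored data, the first term is well understood. Kaplan–Meier integrals are asymptotically normal and efficient under suitable conditions (Schick et al., 1988; Stute, 1995; Akritas, 2000). Exponential bounds for the survival curve were given by Bitouzé et al. (1999) and, recently, by Cui and Papanicolaou (2026). Ausset et al. (2022) study ERM. Closest to our work is the Bernstein-type inequality of Goldberg (2019) for the IPCW mean. It requires a bounded function and a positive probability $H_\tau$ of being at risk at the end of the study, and its remainder involves negative powers of $H_\tau$. Goldberg suggests that constants of this kind cannot be avoided for that estimator. We ask whether they belong to the estimation problem itself.

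If the censoring distribution were known, one could apply the Lee–Valiant estimator to the correctly weighted observations. Estimated weights are not an obvious substitute. On an event of probability $e^{-\eta}$, the Kaplan–Meier weights of the $\eta$ longest observations can be wrong by a constant factor, and these observations may carry all of the variance. One might therefore expect an unknown censoring distribution to cost at least a constant factor.

We show that it does not. We construct one estimator that attains the optimal Gaussian constant uniformly over all failure and censoring distributions, with no remainder term. Its variance is at most the variance under known weights. In Goldberg's setting it is the efficient variance once $nH_\tau$ exceeds a multiple of $\eta$, and this condition is necessary. To our knowledge, this is the first inequality of this kind for censored data.

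Section 2 defines the estimator and states the two facts on which it rests. Section 3 contains the inequalities and the lower bounds. Section 4 treats ERM, and Section 5 concludes. The proofs are in the Appendix.

## 2. A Likelihood-Based Estimator

We first recall the uncensored benchmark. From $n$ independent copies of a variable with mean $\mu$ and variance $\sigma^2$, the estimator $\tilde\mu$ of Lee and Valiant (2022) achieves
$$P\Big(|\tilde\mu-\mu|>(1+o(1))\sqrt{2\sigma^2\eta/n}\Big)\le e^{-\eta}.\tag{1}$$
Here $o(1)\to0$, uniformly in the distribution, as $\eta\to\infty$ and $\eta/n\to0$.

Now let $T,C\in[0,\infty]$ be a failure time and a censoring time, and let $Z$ be a covariate. Put $W=f(T,Z)$, $U=\min\{T,C\}$ and $\delta=\mathbf 1\{T\le C\}$. We estimate $\mu=EW$ from $n$ independent copies of $(U,\delta,\delta W)$. Write $S(t)=P(T>t)$, $G(t)=P(C>t)$ and $H(t)=P(U>t)$. We make two assumptions.

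**(A1)** $C$ is independent of $(T,W)$.

**(A2)** $E[W^2/G(T-)]<\infty$, where $0/0=0$.

The correctly weighted observation $X=\delta W/G(T-)$ then has mean $\mu$ and finite variance $s^2=E[W^2/G(T-)]-\mu^2$. With $m(t)=E[W\mid T>t]$, define
$$V(x)=s^2-\int_{\{t:\,H(t)\ge x\}}S(t)\,m(t)^2\,d(1/G)(t),\qquad x>0.\tag{2}$$
The function $V$ is nondecreasing and equals $s^2$ for $x\ge1$. Put $\sigma_f^2=V(0+)$.

The setting of Goldberg (2019) includes the positivity condition
$$T\le\tau\quad\text{and}\quad H_\tau\equiv H(\tau-)>0,\tag{3}$$
which we assume only where stated. Under (3), for all $x\le H_\tau$,
$$V(x)=\sigma_f^2=\operatorname{Var}W+\int_{[0,\tau)}E\big[(W-m(t))^2;\,T>t\big]\,d(1/G)(t).\tag{4}$$
This is the asymptotic variance of the IPCW mean with Kaplan–Meier weights (Bang and Tsiatis, 2000). Thus $V(x)$ includes the gain from estimating the weights over the period in which at least a fraction $x$ of the subjects is at risk.

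A *model* is a pair $\theta=(F,G)$ satisfying (A2), where $F$ is the law of $(T,W)$. We write $P_\theta$ for the resulting law of one observation, and $\mu_\theta,s_\theta$ for the resulting values of $\mu,s$.

The estimator depends on $\eta\ge1$ and on a large integer $j$. Put
$$\beta=j^{-1/2},\qquad b=j\lceil\eta\rceil,\qquad L=jb.$$
Replace the observed times by their ranks. At a tie, place failures before censorings and order at random otherwise.

**Step 1: compression.** Suppose that $n>4L$. Let $t_*$ be the $\lceil(1+4\beta)\beta L\rceil$-th largest time among the first $\lfloor\beta n\rfloor$ observations. Call each remaining observation *late* if $U>t_*$ and *early* otherwise. Read these observations in their original order and form $b$ consecutive blocks, ending each block at its $j$-th late member.

For an early member $i$ of a block, let $k_i$ be the number of members of that block with a larger time. Summarize the block by
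$$A=\sum_{i\text{ early}}\frac{\delta_iW_i}{k_i}\prod_{l:\,U_l<U_i}\Big(1-\frac{\delta_l}{k_l}\Big),\qquad B=\prod_{i\text{ early}}\Big(1-\frac{\delta_i}{k_i}\Big),$$
where all indices run over the block. These are the Kaplan–Meier estimates of $E[W;T\le t_*]$ and $S(t_*)$ from the block with its last member deleted.

Let $\hat Q$ be the empirical law of the $b$ pairs $(A,B)$, and let $\hat P$ be the empirical law of the $N=L$ late members. If instead $n\le4L$, let $\hat P$ be the empirical law of all $N=n$ observations and let $\hat Q$ be the point mass at $(0,1)$.

**Step 2: a likelihood region.** A *candidate* $c=(Q,\theta)$ consists of a finitely supported law $Q$ of $(A,B)$ and a finitely supported model $\theta$. We require $\operatorname{sd}_QB\le E_QB$ and
$$\Delta(c)\equiv b\,\mathrm{KL}(\hat Q\,\|\,Q)+N\,\mathrm{KL}(\hat P\,\|\,P_\theta)\le(1+\beta)\eta,\tag{5}$$
where KL is the Kullback–Leibler divergence. If $n\le4L$, we also require $Q=\hat Q$. Each candidate has a mean $\mu_c$ and a standard error $r_c$, given by
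$$\mu_c=E_Q(A+\mu_\theta B),\qquad r_c^2=\frac{\operatorname{Var}_Q(A+\mu_\theta B)}{b}+\frac{(E_QB)^2s_\theta^2}{N}.$$

**Step 3: the center of the region.** Define
$$\hat z=\sup_{c,c'}\frac{|\mu_c-\mu_{c'}|}{r_c+r_{c'}},\qquad \hat\mu_\eta=\sup_c\,(\mu_c-\hat z\,r_c).$$
We will show that $\hat z$ is finite. It follows that
$$|\hat\mu_\eta-\mu_c|\le\hat z\,r_c\quad\text{for every candidate }c.\tag{6}$$
Set $\hat\mu_\eta=0$ if the blocks cannot be completed or there is no candidate. The suprema run over countably many finite-dimensional Borel families, so $\hat\mu_\eta$ is universally measurable.

Several ingredients are classical. Deleting the last member of an inverse sample is due to Haldane (1945). The region (5) is of empirical likelihood type (Thomas and Grunkemeier, 1975; Owen, 1988), and Kitamura and Otsu (2005) used such regions for large-deviation optimal estimation. Controlling estimation error through the Hellinger distance follows Donoho and Liu (1991).

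The first new fact bounds the distance between two candidates.

**Theorem 1.** *Let $\theta_0,\theta_1$ be any two models, and let $\rho=\int\sqrt{dP_{\theta_0}\,dP_{\theta_1}}$. Then*
$$\rho\,|\mu_{\theta_1}-\mu_{\theta_0}|\le(s_{\theta_0}+s_{\theta_1})\sqrt{1-\rho^2}.$$

See proof in Appendix A.1.

Without censoring, this is the sharp inequality of Nishiyama (2020). If $G_0=G_1$, it follows by applying that inequality to $X$. If $G_0\ne G_1$, the two models weight the same observation differently, yet the inequality holds with no loss.

The second fact is that compression introduces no bias and almost no variance.

**Lemma 2.** *Assume (A1)–(A2), that $T$ and $C$ have no atoms, and that $j\ge16$. Form the blocks from an infinite sample, using a fixed $t_*$ with $h=H(t_*)\in(0,1)$. Let $\theta_*$ be the model conditioned on $U>t_*$, and write $\mu_*=\mu_{\theta_*}$, $s_*=s_{\theta_*}$ and $S_*=S(t_*)$.*

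*Then the pairs $(A,B)$ are i.i.d. They are independent of the late observations, which are i.i.d. with law $P_{\theta_*}$. Moreover, $EA=E[W;T\le t_*]$, $EB=S_*$, $\operatorname{sd}B\le S_*/2$, and*
$$\operatorname{Var}(A+\mu_*B)+\frac{S_*^2s_*^2}{j}\le(1+6\beta)\,\frac{h\,V(h)}{j}.$$

See proof in Appendix A.2.

## 3. Concentration Inequalities

Section 3.1 gives the main inequality, and Section 3.2 shows that it is optimal. Section 3.3 treats classes of functions. Section 3.4 compares the results with earlier bounds.

### 3.1. Sub-Gaussian Inequality

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are constants $j$, $K$ and $\eta_0$, depending only on $\varepsilon$ and bounded by powers of $2/\varepsilon$, with the following property. Assume (A1)–(A2). Then for all $\eta_0\le\eta\le n$,*
$$P\Big(|\hat\mu_\eta-\mu|>(1+\varepsilon)\sqrt{V(K\eta/n)\,\big(e^{2\eta/n}-1\big)}\Big)\le e^{-\eta}.$$

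See proof in Appendix A.4.

We have $V\le s^2$, and $e^{2\eta/n}-1\sim2\eta/n$ as $\eta/n\to0$. Hence $\hat\mu_\eta$ satisfies (1) with $\sigma^2=s^2$, as if the weights were known. For each fixed distribution, $V(K\eta/n)$ decreases to $\sigma_f^2$ as $\eta/n\to0$. Under positivity the limit is reached at a finite sample size. Combining Theorem 3 with (4), and adjusting the constants, gives the following.

**Corollary 4.** *Assume (A1), (3) and $EW^2<\infty$. For every $\varepsilon\in(0,1)$ there are $j$, $K$ and $\eta_0$, depending only on $\varepsilon$, such that for $\eta_0\le\eta\le nH_\tau/K$,*
$$P\Big(|\hat\mu_\eta-\mu|>(1+\varepsilon)\sqrt{2\sigma_f^2\eta/n}\Big)\le e^{-\eta}.$$

### 3.2. Lower Bounds

Say that an error $a$ is *unavoidable* for two models if every estimator based on the observations $(U,\delta,\delta W)$ errs by at least $a$, with probability greater than $e^{-\eta}$, under one of them. In each part below the two models have the same $G$, so the estimator may know $G$.

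**Theorem 5.** *Let $\varepsilon\in(0,1)$.*

1. *Fix a model $(F,G)$ satisfying (3), with $W$ bounded and $\sigma_f>0$. Let $\eta\to\infty$ and $\eta/n\to0$. There are laws $F_\pm$, with $dF_\pm/dF\to1$ uniformly, such that the error $(1-\varepsilon)\sqrt{2\sigma_f^2\eta/n}$ is eventually unavoidable for $(F_\pm,G)$.*
2. *For all sufficiently large $\eta$ and all $n\ge\eta$, there are two uncensored models with a common variance $V>0$ for which the error $(1-\varepsilon)\sqrt{V(e^{2\eta/n}-1)}$ is unavoidable.*
3. *For $3\le\eta\le n$, there are two models, each satisfying (3) with $H_\tau=\eta/(2n)$, $\sigma_f=0$ and $s^2\le2n/\eta$, for which the error $1$ is unavoidable.*

See proof in Appendix A.5.

Part 1 shows that the constant and the variance in Corollary 4 are locally optimal. Part 2 shows that the factor $e^{2\eta/n}-1$ is optimal over the whole range of Theorem 3. Part 3 shows that $V(K\eta/n)$ cannot be replaced by $\sigma_f^2$, or even by $V(\eta/(2n))$, whatever the leading constant. It also shows that the range of $\eta$ in Corollary 4 has the right order.

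### 3.3. Bounds on Classes of Functions

For a finite class $\mathcal F$, we apply Theorem 3 to each function at the level $\eta'=\eta+\log|\mathcal F|$. If $\eta_0\le\eta'\le n$, then with probability at least $1-e^{-\eta}$,
$$|\hat\mu_{\eta'}(f)-\mu(f)|\le(1+\varepsilon)\sqrt{V_f(K\eta'/n)\,\big(e^{2\eta'/n}-1\big)}\quad\text{for all }f\in\mathcal F.\tag{7}$$

The summary $A$ is linear in $W$. Lemma 2 therefore also transfers results on vector means from complete data to censored data.

**Theorem 6.** *Let $W\in\mathbb R^d$. Assume (A1), and that $\Sigma=E[WW^\top/G(T-)]$ is finite. For all $n\ge1$ and $\eta\ge1$ there is an estimator $\hat\mu$, not depending on the distributions, such that with probability at least $1-e^{-\eta}$,*
$$\|\hat\mu-EW\|_2\le c_1\Big(\sqrt{\operatorname{tr}\Sigma/n}+\sqrt{\|\Sigma\|_{\rm op}\,\eta/n}\Big),$$
*where $c_1$ is an absolute constant.*

See proof in Appendix A.6.

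### 3.4. Discussion

Theorem 7 of Goldberg (2019) has the same leading term as Corollary 4. Its remainder is of order $\|f\|_\infty\eta/n$, multiplied by negative powers of $H_\tau$ and of its empirical version. In Corollary 4 there is no remainder, and $H_\tau$ only determines the range of confidence levels. Theorem 3 does not involve $H_\tau$ at all. Without censoring it gives a different proof that (1) is attainable.

The estimator depends on $\eta$. This is necessary even for complete data (Devroye et al., 2016). The constants $K$ and $\eta_0$ produced by the proof are large. Step 1 reduces the data to $O_\varepsilon(\eta)$ numbers, but Step 3 is a nonconvex problem for which we give no efficient algorithm. Finally, we do not use the covariates of censored subjects, and our optimality statements refer to the observations $(U,\delta,\delta W)$.

## 4. Application to Empirical Risk Minimization

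Let $Y$ be a response that is observed at least when $\delta=1$, and let $(T,Z,Y)$ be independent of $C$. Let $\ell$ be a loss that is $M$-Lipschitz in its second argument, and put $R(f)=E\,\ell(Y,f(T,Z))$.

Let $\mathcal F_\gamma\subset\mathcal F$ be a finite $\gamma$-net in the supremum norm, and let $\eta'=\eta+\log|\mathcal F_\gamma|$. Define $\hat f$ as a minimizer of $\hat\mu_{\eta'}(\ell\circ f)$ over $\mathcal F_\gamma$. Applying (7) to $\hat f$ and to the best member of the net gives an oracle inequality.

**Corollary 7.** *Suppose that $\ell\circ f$ satisfies (A2) for every $f\in\mathcal F_\gamma$, and that $\eta_0\le\eta'\le n$. With probability at least $1-e^{-\eta}$,*
$$R(\hat f)-\inf_{f\in\mathcal F}R(f)\le2(1+\varepsilon)\max_{f\in\mathcal F_\gamma}\sqrt{V_{\ell\circ f}(K\eta'/n)\,\big(e^{2\eta'/n}-1\big)}+M\gamma.$$

Neither a bounded loss nor condition (3) is needed.

## 5. Concluding Remarks

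Under independent right censoring, an expectation can be estimated with the optimal Gaussian constant assuming only a weighted second moment. Not knowing the censoring distribution does not change that constant.

Two questions remain. The first is whether a closed-form estimator satisfies Theorem 3. The second is which models of covariate-dependent censoring admit such a theorem. Some restriction is needed, because uniform consistency fails when the dependence is unrestricted (Robins and Ritov, 1997).

## Appendix A: Proofs

Throughout, $O(\cdot)$ hides only absolute constants.

### A.1. Proof of Theorem 1

Let $p_i$ be the density of $F_i$ with respect to $\nu=F_0+F_1$. Let $g_i$ be the density of the law of $C$ under $\theta_i$ with respect to a common finite measure $\gamma$. Write $G_i^-(t)=G_i(t-)$ and $\psi_i=(G_i^-p_i)^{1/2}$.

The density of $P_{\theta_i}$ is $\psi_i^2$ on $\{\delta=1\}$ and $S_ig_i$ on $\{\delta=0\}$. Hence, for every real $\lambda$,
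$$\lambda^2-2\lambda\rho+1=\int(\lambda\psi_0-\psi_1)^2d\nu+\int\big(\lambda\sqrt{S_0g_0}-\sqrt{S_1g_1}\big)^2d\gamma.\tag{8}$$
Put $\kappa=G_0^-/\max(G_0^-,G_1^-)$, with $\kappa=1$ where both vanish. We claim that
$$\int(\lambda\psi_0-\kappa\psi_1)^2d\nu\le\lambda^2-2\lambda\rho+1.\tag{9}$$

Let $D=G_1-G_0$. Where $D(t-)\le0$, we have $\kappa=1$. Elsewhere,
$$\begin{aligned}(\lambda\psi_0-\kappa\psi_1)^2-(\lambda\psi_0-\psi_1)^2&=D(t-)\big\{2\lambda\sqrt{\kappa p_0p_1}-(1+\kappa)p_1\big\}\\&\le D(t-)(\lambda^2p_0-p_1).\end{aligned}\tag{10}$$

Let $\varphi$ be continuously differentiable, with $\varphi(0)=0$ and $0\le\varphi'\le1$. Since $dD=(g_0-g_1)d\gamma$, the chain rule gives
$$\varphi(D(t-))=\int_{[0,t)}\chi\,(g_0-g_1)\,d\gamma,$$
where $\chi(u)\in[0,1]$ is the average of $\varphi'$ between $D(u-)$ and $D(u)$. By Fubini's theorem,
$$\begin{aligned}\int\varphi(D(t-))(\lambda^2p_0-p_1)\,d\nu&=\int\chi\,(\lambda^2S_0-S_1)(g_0-g_1)\,d\gamma\\&\le\int\big(\lambda\sqrt{S_0g_0}-\sqrt{S_1g_1}\big)^2d\gamma.\end{aligned}$$
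The last step uses $(a^2-b^2)(c^2-d^2)=(ac-bd)^2-(ad-bc)^2$. Let $\varphi(x)\to\max(x,0)$ uniformly. Together with (8) and (10), this proves (9).

Now define
$$R=\int\frac{w\,\psi_0\psi_1}{\max(G_0^-,G_1^-)}\,d\nu,$$
which is symmetric in the two models. Write $\mu_0=\mu_{\theta_0}$, $s_0=s_{\theta_0}$ and $v^2=s_0^2+\mu_0^2$. The function $w\psi_0/G_0^-$ has squared norm $v^2$ in $L_2(\nu)$, and
$$\lambda\mu_0-R=\int\frac{w\psi_0}{G_0^-}(\lambda\psi_0-\kappa\psi_1)\,d\nu.$$
Set $\lambda=\rho+x$ and $a=\rho\mu_0-R$. By the Cauchy–Schwarz inequality and (9),
$$(x\mu_0+a)^2\le v^2(x^2+1-\rho^2)\quad\text{for all real }x.$$
The discriminant condition for this quadratic inequality is $\mu_0^2a^2\le s_0^2\{v^2(1-\rho^2)-a^2\}$. It gives $a^2\le s_0^2(1-\rho^2)$ if $v>0$, while $a=0$ if $v=0$. Thus
$$|\rho\mu_{\theta_0}-R|\le s_{\theta_0}\sqrt{1-\rho^2}.$$
The same bound holds for $\theta_1$, with the same $R$. Adding the two bounds completes the proof. ∎

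### A.2. Proof of Lemma 2

Given which observations are late, the late observations are i.i.d. with law $P_{\theta_*}$ and independent of the early ones. The blocks are i.i.d., and $(A,B)$ depends only on the early members. This proves the independence statements.

*A block in reversed time.* Let $k(t)$ be the number of members of the first block with $U>t$. We reveal the block as $t$ decreases from $t_*$ to $0$.

Attach the observations to the arrival times of a unit-rate Poisson process. The block ends at an arrival time $\Gamma$ that is gamma distributed with shape $j$ and rate $h$. Given $\Gamma$, the early members form a Poisson process with intensity $\Gamma P_\theta$ on $\{U\le t_*\}$. Given the members with $U>t$, the variable $\Gamma$ is therefore gamma distributed with shape $k(t)$ and rate $H(t)$.

Consequently, new members appear with intensity $k(t)\,dP_\theta/H(t)$. In particular, failures appear with intensity $k(t)\Lambda(dt,dw)$, where $\Lambda(dt,dw)=F(dt,dw)/S(t)$. Computing $E[1/\Gamma]$ in two ways also gives
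$$E\,\frac1{k(t)-1}=\frac{h}{(j-1)H(t)}.\tag{11}$$

Start a process $\hat m$ at $\hat m(t_*)=\mu_*=m(t_*)$. When a failure with value $w$ appears, replace $\hat m$ by $\hat m+(w-\hat m)/k$, where $k$ is the count before that member is added. Then $\hat m(0)=A+\mu_*B$.

Put $e=\hat m-m$ and $z=w-m(t)$. In reversed time, $dm=z\,d\Lambda$ and $dS=S\,d\Lambda$, with integration over $w$ understood. At a failure, $e$ jumps by $(z-e)/k$.

*The mean.* The drift of $e$ is $\{(z-e)-z\}\,d\Lambda=-e\,d\Lambda$. The process $|\hat m|$ is bounded by the maximum of $|\mu_*|$ and the values $|\delta_iW_i|$ in the block, which is square integrable by Wald's identity. So $Se$ is a martingale, and
$$E(A+\mu_*B)=m(0)=\mu.\tag{12}$$

*The variance.* For $k\ge j$, let
$$a_k=1+\frac{\sqrt j}{k-2},\qquad d_k=a_k-a_{k+1},\qquad\alpha_k=\frac{a_{k+1}}k.$$
Consider $\Phi=a_ke^2$. The appearance of a censored member can only decrease $\Phi$. The remaining drift, per unit of $\Lambda$, is
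$$\begin{aligned}&-2a_kez+k\big\{a_{k+1}(e+(z-e)/k)^2-a_ke^2\big\}\\&\qquad=-2\Phi+\alpha_kz^2-2(\alpha_k+d_k)ez-\{(k-2)d_k-\alpha_k\}e^2.\end{aligned}$$
For $k\ge j\ge16$,
$$\alpha_k\le\frac{1+1.1\beta}{k-1},\qquad\alpha_k+d_k\le\frac{1.6}{k-1},\qquad(k-2)d_k-\alpha_k\ge\frac{2\sqrt j}{3(k-1)}.$$
Maximizing the last two terms of the drift over $e$ shows that the drift is at most $-2\Phi+(1+5\beta)z^2/(k-1)$. Multiplication by $S^2$ cancels the term $-2\Phi$. By localization, Fatou's lemma, (11) and $e^2\le\Phi$,
$$\operatorname{Var}(A+\mu_*B)\le(1+5\beta)\frac{h}{j-1}\,I\le(1+6\beta)\frac hj\,I,\tag{13}$$
where $I=\int_{t\le t_*}(w-m(t))^2G(t)^{-1}dF$.

After integration over $w$, we have $(w-m)^2dF=w^2dF+d(Sm^2)$. Integration by parts gives
$$I=\int_{t\le t_*}\frac{w^2}{G}\,dF+\frac{S_*\mu_*^2}{G(t_*)}-\mu^2-\int_0^{t_*}Sm^2\,d(1/G).$$
By the definition of $\theta_*$,
$$\frac{S_*^2s_*^2}{h}=\int_{t>t_*}\frac{w^2}{G}\,dF-\frac{S_*\mu_*^2}{G(t_*)}.$$
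The sum of these two expressions is $V(h)$, so (13) yields the displayed inequality of the lemma.

Applying (12) to $W\mathbf 1\{T\le t_*\}$ and to $\mathbf 1\{T>t_*\}$ gives $EA$ and $EB$. For the second variable, $m=S_*/S$ on $[0,t_*]$, and
$$I=S_*^2\int_{t\le t_*}\frac{G\,dF}{H^2}\le S_*^2\int_h^1\frac{dx}{x^2}\le\frac{S_*^2}h.$$
Hence $\operatorname{Var}B\le(1+6\beta)S_*^2/j\le S_*^2/4$. ∎

### A.3. Two Approximation Lemmas

These lemmas produce a candidate close to the truth. The first is a weighted form of the method of types (Csiszár, 1998). In both, $\hat P$ is the empirical law of $N$ independent draws from $P$, and $0<\xi<1$.

**Lemma 8.** *Let $P|\varphi_k|\le1$ for $k=1,\dots,5$, and fix a measurable partition with $D_0$ cells. There is a random finitely supported probability measure $P'$, carried by any prescribed set of $P$-probability one, such that $|(P'-P)(\varphi_k\mathbf 1_E)|\le\xi$ for every $k$ and every union $E$ of cells, and*
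$$E\exp\{N\,\mathrm{KL}(\hat P\,\|\,P')\}\le e^{N\xi}(N+1)^D,\qquad D=D_0(49/\xi)^6.$$

*Proof.* Restrict to the prescribed set. Let $g=1+\sum_k|\varphi_k|$, so that $Pg\le6$. Refine the partition into at most $D$ cells, on each of which $1/g$ and every $\varphi_k/g$ oscillate by at most $\xi/24$.

Define a measure $\tilde P$ as follows. If a cell $J$ contains $N_J\ge1$ sample points, give each such point $o$ the mass $P(g\mathbf 1_J)/\{N_Jg(o)\}$. Otherwise give a fixed point $o\in J$ the mass $P(g\mathbf 1_J)/g(o)$.

Then $\tilde P(g\mathbf 1_J)=P(g\mathbf 1_J)$ for every $J$. Hence $|(\tilde P-P)(\varphi\mathbf 1_E)|\le\xi/4$ for $\varphi\in\{1,\varphi_1,\dots,\varphi_5\}$. The normalized measure $P'=\tilde P/\tilde P1$ has the required accuracy, and
$$\exp\{N\,\mathrm{KL}(\hat P\,\|\,P')\}\le e^{N\xi}\prod_J\prod_{i:\,o_i\in J}\frac{N_J\,g(o_i)}{N\,P(g\mathbf 1_J)}.$$
The integral of the product over the event that the counts equal $(n_J)$ is
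$$\frac{N!}{\prod_J n_J!}\prod_J(n_J/N)^{n_J}\le1.$$
There are at most $(N+1)^D$ vectors of counts. ∎

**Lemma 9.** *Let $P=P_\theta$, where $T$ and $C$ have no atoms. There is a random finitely supported model $\theta'$ such that $|\mu_{\theta'}-\mu_\theta|\le\xi s_\theta$, $s_{\theta'}\le(1+\xi)s_\theta$, and*
$$E\exp\{N\,\mathrm{KL}(\hat P\,\|\,P_{\theta'})\}\le e^{N\xi}(N+1)^D,$$
*where $D$ is at most a fixed power of $2/\xi$.*

*Proof.* Drop the subscript $\theta$. Write $X=\mu+sY$ with $PY=0$ and $PY^2\le1$, and let $\pi=P(\delta=0)$. Since $X=0$ on $\{\delta=0\}$,
$$|\mu|\sqrt\pi\le s.\tag{14}$$
If $\pi=0$, apply Lemma 8 to $Y$ and $Y^2$ and take $\theta'$ without censoring. Assume from now on that $\pi>0$.

*Approximating the observed law.* Let $\zeta>0$ be small. Choose $t_1$ with $H(t_1)=\pi/\zeta$ if $\pi<\zeta$, and let $t_1=0$ otherwise. Put
$$\omega=\min\Big\{\frac\pi{H(U)},\,\zeta\Big\}+\frac{\zeta\pi}{H(U)+\zeta\pi}.$$
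Since $H(U)$ is uniform, $P\omega^2\le6\zeta\pi$.

Apply Lemma 8 with accuracy $\zeta^4$, on the set where $0<H(U)<1$, to the five functions
$$Y,\qquad Y^2,\qquad\varphi_3=\frac{1-\delta}\pi,\qquad\varphi_4=\frac\zeta\pi\mathbf 1\{U>t_1\},\qquad\frac{\omega^2}{6\zeta\pi}.$$
Use a partition of the time axis into $O(\zeta^{-4})$ intervals, on each of which $\varphi_3+\varphi_4$ has integral at most $\zeta^4$.

Let $H'(t)=P'(U>t)$, and let $p,p'$ be the sub-distributions of the censored times under $P,P'$. Every interval lies between two unions of cells that differ by at most two cells. Therefore
$$\begin{aligned}|p'(J)-p(J)|&\le3\zeta^4\pi&&\text{for every interval }J,\\|H'(t)-H(t)|&\le3\zeta^3\pi&&\text{for }t\ge t_1.\end{aligned}\tag{15}$$

*The model $\theta'$.* Add to $P'$ an uncensored atom of mass $\zeta\pi$ at time $\infty$, and normalize. This increases the divergence by at most $\zeta$. By the product-limit formula, the resulting law is $P_{\theta'}$ for a finitely supported model with
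$$-\log G'(t-)=\sum_{u<t}\log\Big(1+\frac{p'\{u\}}{H'(u)+\zeta\pi}\Big).\tag{16}$$
Give the new atom the value $w=\mu\,G'(\infty-)$. The weighted observation $X'$ of $\theta'$ then equals $\mu$ at that atom. Elsewhere $X'=qX$, where $q=G(U)/G'(U-)$. We claim that
$$q\le1+O(\zeta),\qquad P'(q-1)^2=O(\zeta\pi).\tag{17}$$
To prove this, we compare (16) with $-\log G(t)=\int_0^tp(du)/H(u)$.

First let $U=t\le t_1$. Then
$$-\log G(t)\le\frac{\pi}{H(t)}\le\zeta,\qquad-\log G'(t-)\le\frac{2\pi}{H'(t-)}\le3\zeta.$$
So $q\le1+O(\zeta)$ and $|q-1|=O(\omega+\omega')$, where $\omega'=\min\{\pi/H'(U-),\zeta\}$.

Next let $U=t>t_1$. The times $u\le t_1$ contribute $O(\zeta)$ to both logarithms. By (15), each remaining term of (16) equals
$$(1+O(\zeta^2))\,\frac{p'\{u\}}{H(u)+\zeta\pi},$$
and these fractions sum to at most $2/\zeta$. The function $1/(H+\zeta\pi)$ is monotone and at most $1/(\zeta\pi)$. By (15), replacing $p'$ with $p$ therefore changes its integral by at most $3\zeta^3$. Thus
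$$\log q=-\int_{t_1}^t\Big(\frac1{H}-\frac1{H+\zeta\pi}\Big)dp+O(\zeta).$$
Since $dp\le-dH$, the integral lies between $0$ and $\log(1+\zeta\pi/H(t))$. It follows that $q\le1+O(\zeta)$ and $|q-1|=O(\omega)$.

Under $P'$, the variable $H'(U-)$ is stochastically at least uniform, so $P'\omega'^2\le2\zeta\pi$. Also $P'\omega^2\le12\zeta\pi$. This proves (17).

*Conclusion.* Away from the new atom,
$$X'-\mu=sY+(q-1)(sY+\mu)=qsY+(q-1)\mu.$$
Use (14), (17), $|P'Y|\le\zeta^4$ and $P'Y^2\le1+\zeta^4$. The first expression and the Cauchy–Schwarz inequality give $|\mu_{\theta'}-\mu|=O(\sqrt\zeta)\,s$. The second gives
$$s_{\theta'}\le\|X'-\mu\|_{L_2(P')}\le(1+O(\sqrt\zeta))\,s.$$
Take $\zeta$ to be a small absolute multiple of $\xi^2$. ∎

### A.4. Proof of Theorem 3

We take $j$ larger than a suitable absolute constant and set $K=8j^2$. Then $N\le4L\le K\eta$. Put
$$z_0=\sqrt{n(e^{2\eta/n}-1)}\ge\sqrt{2\eta}.$$

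*Removing ties.* Replace $T$ and $C$ by $(T,0,u)$ and $(C,1,u')$, ordered lexicographically, where $u,u'$ are independent uniform variables. The average of their distribution functions maps them to atomless variables in $(0,1)$, and almost surely preserves the order of the sample.

The estimator depends only on this order, which is the one produced by our tie-breaking rule. The variable $X$ is unchanged. An atom of $C$ at $t$ becomes an interval on which $S=S(t)$, $m=m(t)$ and $H\ge H(t)$. Hence the integral in (2) can only increase, and $V$ can only decrease. We may therefore assume that $T$ and $C$ have no atoms.

*The bound on $\hat z$.* We show that, deterministically,
$$\hat z\le(1+O(\beta))\,z_0.\tag{18}$$
Take two candidates $c_i=(Q_i,\theta_i)$. Let $\rho_Q$ and $\rho_P$ be the Hellinger affinities of $Q_0,Q_1$ and of $P_{\theta_0},P_{\theta_1}$. By Jensen's inequality,
$$\mathrm{KL}(\hat Q\,\|\,Q_0)+\mathrm{KL}(\hat Q\,\|\,Q_1)\ge-2\log\rho_Q,$$
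and likewise for $\hat P$. Put $a_Q^2=\rho_Q^{-2}-1$ and $a_P^2=\rho_P^{-2}-1$. Then (5) gives
$$b\log(1+a_Q^2)+N\log(1+a_P^2)\le2(1+\beta)\eta.\tag{19}$$

Write $m_i=\mu_{\theta_i}$ and $s_i=s_{\theta_i}$. Theorem 1 gives $|m_1-m_0|\le a_P(s_0+s_1)$. If $n\le4L$, it follows that $\hat z^2\le n(e^{2(1+\beta)\eta/n}-1)$. This implies (18) because $\eta\le n$.

If $n>4L$, then $N\ge b\ge\eta/\beta^2$. So (19) gives
$$a_Q=O(\beta),\qquad ba_Q^2+Na_P^2\le(1+O(\beta))\,2\eta.$$
Put $B_i=E_{Q_i}B$ and $\sigma_i=\operatorname{sd}_{Q_i}(A+m_iB)$. The uncensored case of Theorem 1 gives, for every function $\varphi$,
$$|(Q_1-Q_0)\varphi|\le a_Q(\operatorname{sd}_{Q_0}\varphi+\operatorname{sd}_{Q_1}\varphi).$$
Taking $\varphi=B$ and using $\operatorname{sd}_{Q_i}B\le B_i$, we obtain $B_1\le(1+O(\beta))B_0$. Next,
$$\mu_{c_1}-\mu_{c_0}=(Q_1-Q_0)(A+m_0B)+B_1(m_1-m_0),$$
and $\operatorname{sd}_{Q_1}(A+m_0B)\le\sigma_1+B_1|m_1-m_0|$. Therefore
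$$\begin{aligned}|\mu_{c_1}-\mu_{c_0}|&\le a_Q(\sigma_0+\sigma_1)+(1+a_Q)B_1a_P(s_0+s_1)\\&\le(1+O(\beta))\sum_{i=0,1}(a_Q\sigma_i+a_PB_is_i)\\&\le(1+O(\beta))\sqrt{2\eta}\,(r_{c_0}+r_{c_1}).\end{aligned}$$
The last step is the Cauchy–Schwarz inequality. This proves (18).

*The threshold.* Suppose that $n>4L$. Then $h=H(t_*)$ is a uniform order statistic. The binomial Chernoff bounds give
$$(1+3\beta)L\le nh\le(1+5\beta)L\tag{20}$$
except with probability $2e^{-c_0\beta^3L}$, for an absolute constant $c_0>0$.

Given (20), the expected number of late observations is at least $(1-\beta)nh\ge(1+\beta)L$. So the blocks can be completed, except with probability $e^{-c_0\beta^2L}$. Since $L\ge\beta^{-4}\eta$, these exceptional events have total probability at most $3e^{-2\eta}$.

Condition on a threshold satisfying (20), and extend the remaining sample to an infinite one. In the notation of Lemma 2, let
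$$\sigma_*^2=\operatorname{Var}(A+\mu_*B),\qquad r_*^2=\frac{\sigma_*^2}b+\frac{S_*^2s_*^2}N.$$
Lemma 2 and (20) give
$$r_*^2\le(1+O(\beta))\,V(K\eta/n)/n.\tag{21}$$
If $n\le4L$, set $\theta_*=\theta$, $S_*=1$ and $\sigma_*=0$. Then (21) holds because $K\eta/n\ge1$.

*A candidate near the truth.* Let $\xi=\beta^6$. Apply Lemma 9 to $\theta_*$ to obtain $\theta'$. If $n\le4L$, take $Q'=\hat Q$. Otherwise apply Lemma 8 to the $b$ pairs, using the standardized versions of $A+\mu_*B$ and of $B$, together with their squares. A constant variable is standardized to zero. In both cases,
$$|E_{Q'}(A+\mu_*B)-\mu|\le\xi\sigma_*,\qquad\operatorname{sd}_{Q'}(A+\mu_*B)\le(1+\xi)\sigma_*,$$
$$|E_{Q'}B-S_*|\le\xi S_*/2,\qquad\operatorname{sd}_{Q'}B\le(1+\xi)S_*/2\le E_{Q'}B.$$
For $c=(Q',\theta')$, it follows that
$$\begin{aligned}|\mu_c-\mu|&\le\xi\sigma_*+2\xi S_*s_*\le3\xi\sqrt N\,r_*=O(\beta)\,z_0r_*,\\r_c&\le\{(1+\xi)^2+\xi\sqrt j\}\,r_*=(1+O(\beta))\,r_*.\end{aligned}\tag{22}$$

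The pairs and the late observations are independent. Hence $Ee^{\Delta(c)}\le e^{2N\xi}(N+1)^{2D}$, where $D$ is at most a fixed power of $j$. Also $2N\xi\le16\beta^2\eta\le\beta\eta/2$. By Markov's inequality,
$$P\big(\Delta(c)>(1+\beta)\eta\big)\le e^{-\eta}\,e^{-\beta\eta/2}(K\eta+1)^{2D}\le\tfrac12e^{-\eta}$$
for $\eta\ge\eta_0$, where $\eta_0\ge2$ is a fixed power of $j$.

Thus $c$ is a candidate with probability at least $1-3e^{-2\eta}-e^{-\eta}/2\ge1-e^{-\eta}$. On this event, (6), (18), (21) and (22) give
$$|\hat\mu_\eta-\mu|\le\hat z\,r_c+|\mu_c-\mu|\le(1+O(\beta))\,z_0\sqrt{V(K\eta/n)/n}.$$
Choose $j$ to be a sufficiently large multiple of $\varepsilon^{-2}$. ∎

### A.5. Proof of Theorem 5

For two models with observed laws $P_\pm$, the error $|\mu_+-\mu_-|/2$ is unavoidable whenever the overlap $\int\min(dP_+^n,dP_-^n)$ exceeds $2e^{-\eta}$.

Suppose that $P_\pm$ are equivalent and have affinity $\rho$. Let $dR=\sqrt{dP_+dP_-}/\rho$, and let $\mathcal L$ be the log likelihood ratio of the sample. By Jensen's inequality,
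$$\int\min(dP_+^n,dP_-^n)=\rho^nE_{R^n}e^{-|\mathcal L|/2}\ge\rho^n\exp\big(-\tfrac12E_{R^n}|\mathcal L|\big).\tag{23}$$

*Part 1.* For $t<\tau$, define orthogonal projections on $L_2(F)$ by
$$\Pi_tk=(k-E[k\mid T>t])\mathbf 1\{T>t\}.$$
They satisfy $\Pi_t\Pi_u=\Pi_{\max(t,u)}$. By the product rule for $G\cdot(1/G)$, the operators
$$\mathcal I=\mathrm{Id}+\int_{[0,\tau)}\Pi_t\,dG(t),\qquad\mathcal J=\mathrm{Id}+\int_{[0,\tau)}\Pi_t\,d(1/G)(t)$$
are inverse to each other.

Let $k=\mathcal J(W-\mu)$ and $\phi=E[k\mid U,\delta,\delta W]$. Both are bounded and have mean zero. By (4), $E[kW]=\sigma_f^2$. Conditioning on $C$ gives $E\phi^2=\langle\mathcal Ik,k\rangle=\sigma_f^2$.

Take $dF_\pm=(1\pm\lambda k)\,dF$, with $\lambda=(1-\varepsilon)\sqrt{2\eta/n}/\sigma_f$. The means are $\mu\pm\lambda\sigma_f^2$, and $dP_\pm=(1\pm\lambda\phi)\,dP$. Taylor expansion gives
$$\rho^n=e^{-((1-\varepsilon)^2+o(1))\eta}.$$
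It also bounds $E_{R^n}|\mathcal L|$ by a model-dependent multiple of $\sqrt n\lambda+n\lambda^3=o(\eta)$. Now apply (23).

*Part 2.* Let $T\in\{1,3\}$, $W=T-2$ and $P_\pm(W=1)=(1\pm a)/2$. The means are $\pm a$, and $V=\rho^2=1-a^2$. Choose $a$ so that $\rho^n=e^{-(1-\varepsilon')\eta}$. Then
$$a^2=V\big(e^{2(1-\varepsilon')\eta/n}-1\big)\ge(1-\varepsilon)^2V\big(e^{2\eta/n}-1\big),$$
provided that $\varepsilon'$ is a small multiple of $\varepsilon$.

Under $R^n$, the variable $\mathcal L$ is a sum of $n$ independent signs multiplied by $\log\frac{1+a}{1-a}=O(\sqrt{\eta/n})$. By (23), the overlap is at least $e^{-(1-\varepsilon')\eta-O(\sqrt\eta)}$. This exceeds $2e^{-\eta}$ for large $\eta$.

*Part 3.* Put $g=\eta/(2n)$. Let $C=\infty$ with probability $g$, and let $C$ be uniform on $(0,1)$ otherwise. Let $W=T-2$, with $T\equiv1$ in one model and $T\equiv3$ in the other. Each model has $H_\tau=g$, $\sigma_f=0$ and $s^2=1/g-1$.

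The two sample laws coincide on the event that every observation is censored. This event has probability $(1-g)^n\ge e^{-0.7\eta}>2e^{-\eta}$. ∎

### A.6. Proof of Theorem 6

We use Theorem 1 of Lugosi and Mendelson (2019). Suppose that we have $b$ i.i.d. vectors with covariance $\Sigma_0$, where $b$ is at least an absolute multiple of $u\ge1$. Their estimator of the mean then has error
$$O\Big(\sqrt{\operatorname{tr}\Sigma_0/b}+\sqrt{\|\Sigma_0\|_{\rm op}\,u/b}\Big)$$
with probability at least $1-e^{-u}$.

Fix $j$ as a large absolute constant. If $n\le4L$, output $0$. This suffices because $\|EW\|_2^2\le\|\Sigma\|_{\rm op}$ and $n=O(\eta)$.

Otherwise, apply their estimator with $u=\eta+3$ to the $b$ vectors $A$ of Step 1. As in Appendix A.4, (20) holds and the blocks are complete, except with probability $3e^{-c_0\eta/\beta}\le e^{-\eta}/2$.

Apply Lemma 2 to $\langle a,W\rangle\mathbf 1\{T\le t_*\}$ for each vector $a$. It shows that $A$ has mean $E[W;T\le t_*]$ and covariance $\Sigma_0\preceq3(h/j)\Sigma$. Hence $\Sigma_0/b\preceq6\Sigma/n$. Finally, for every unit vector $a$,
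$$|E[\langle a,W\rangle;T>t_*]|=|E[\langle a,X\rangle;U>t_*]|\le\sqrt{\|\Sigma\|_{\rm op}\,h},$$
and $h=O(\eta/n)$ by (20). ∎
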